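\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\VR}{\mathrm{VR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\title{A Shell Is Enclosed Long Before It Is Covered:\\
The Sample Threshold of the Rips Sensor in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a code world model omits an enclosing shell, the evidence for that shell
is a cloud of contact points. We ask how many uniform contacts on $S^{n-1}$
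are needed before their Vietoris--Rips complex winds around the center.
Covering arguments require exponentially many, while a \v{C}ech complex needs
about $2n$. We prove that the Rips threshold lies between the two, at
\[
  N=\exp\!\Big(\big(\tfrac12+o(1)\big)\sqrt{n\log n}\Big).
\]
We locate the scale at which the first winding cycle appears and the scale at
which a simplex first covers the center. The window between them opens at this
threshold. Once $\log N\gg\sqrt{n\log n}$, a single bar dominates the barcode
in degree $n-1$, although almost all of the sphere may still be nearly a right
angle away from the sample. The same constant $\tfrac12$ gives the sharp
sample size for recovering the homology of a high-dimensional Riemannian
manifold from two nearly equal small Rips scales. The lower bounds rest on a
second-order asymptotic for the volume of point configurations of diameter at
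most one.
\end{abstract}

\section{Introduction}

A sampling gate learns about a freeze mode by colliding with it.
\citet{aguilar2026} studies modes that enclose a region and summarizes the
collisions by persistent homology. In the plane the sensor is a Rips complex,
and its signal is a \emph{winding bar}: a cycle around the center that cannot
be filled below $\sqrt3$ times the radius. For the shell $S^{n-1}$ that paper
changes to alpha complexes and compares the sample with the covering floor of
\citet{niyogi2008}. At $n=5$ it finds the shell with only $0.22$ of the points
the floor calls for. This suggests a question it leaves untouched:
\textbf{how much evidence does the Rips winding bar need as $n$ grows?}

Two natural guesses disagree. About $2n$ random points already surround the
center, and that is all an alpha or \v{C}ech complex needs
(Remark~\ref{rem:cech}). On the other hand, the standard way to find a cycle
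in a Rips complex at scale $\varepsilon$ is to find it in the \v{C}ech complex
of radius $\varepsilon/2$. The Rips class of the sphere dies near
$\varepsilon=\sqrt2$, so this route takes at least order $2^{n/2}$ points.

The answer comes from a third effect. Two random points of a high-dimensional
ball of radius $\rho$ are about $\sqrt2\rho$ apart, far less than $2\rho$. A
simplex of a winding cycle has $n$ vertices, however, and \emph{all} its edges
must be short. Making room for their fluctuations means shrinking the ball by
a relative amount $\alpha/2$, where throughout
\[
  \alpha=\sqrt{(\log n)/n}.
\]
The cost in volume is $e^{n\alpha/2}=e^{\frac12\sqrt{n\log n}}$. We show that
paying this cost is enough, and that no other arrangement of points is
cheaper.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{The birth scale} (Sections~\ref{sec:caps}
  and~\ref{sec:volume}). The first winding cycle on $N$ uniform points appears
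  at scale $b=\sqrt2\,N^{-1/(n-1)}\big(1+(\tfrac12+o(1))\alpha\big)$.
\item \textbf{A sharp threshold} (Section~\ref{sec:window}). A simplex first
  covers the center at scale $\max(b,\sqrt2)(1+o(\alpha))$. The winding window
  therefore opens at $\log N=\tfrac12\sqrt{n\log n}$.
\item \textbf{The signal dominates} (Section~\ref{sec:barcode}). Every other
  bar of degree $n-1$ has logarithmic length at most $(1+o(1))\alpha$. A pair
  of scales returns the homology of the sphere in all degrees up to $n$ from
  $\exp((1+o(1))\sqrt{n\log n})$ points.
\item \textbf{The constant does not depend on roundness}
  (Section~\ref{sec:manifold}). On an $n$-manifold, recovery at a small Rips
  scale $\varepsilon$ begins when a ball of radius $\varepsilon/\sqrt2$ holds
  $\exp((\tfrac12+o(1))\sqrt{n\log n})$ points on average.
\end{enumerate}

For a certification loop, this means that a dominant bar appears far earlier
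than a covering estimate predicts, and far earlier than the data could rule
out a wide channel through the shell (Remark~\ref{rem:channel}).

\section{The instrument: a Rips sensor on the shell}
\label{sec:instrument}

Start the \texttt{ShellField}-$n$ plant of \citet{aguilar2026} at rest at the
center of its shell, drive it with isotropic thrust, and record the direction
of the first contact in each rollout that has one. By rotation invariance
these directions are independent and uniform. Accordingly, let $X$ consist of
$N$ independent points with the uniform law $\sigma$ on the unit sphere
$S\subset\R^n$. Nothing else about the plant is used.

Let $\VR(\varepsilon)$ be the complex of subsets of $X$ of Euclidean diameter
at most $\varepsilon$. It maps to $\R^n$ linearly on each simplex. Homology
has coefficients in a fixed field, and $\omega_n$ is the volume of the unit
ball. We take $n$ large, and ``w.h.p.''\ means with probability tending to $1$
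as $n\to\infty$. Unless stated otherwise,
\begin{equation}\label{eq:range}
  (\log N)/\sqrt n\to\infty \qquad\text{and}\qquad N\le n^{n-1}.
\end{equation}

\paragraph{The winding window.}
Almost surely no $n$ points of $X$ have $0$ in their convex hull. Every
$(n-1)$-cycle then has a class in $H_{n-1}(\R^n\setminus0)$, and we say that
it \emph{winds} if this class is nonzero. Put
\begin{align*}
  b&=\min\{\varepsilon:\VR(\varepsilon)\text{ has a winding cycle}\},\\
  d&=\min\{\varepsilon:0\in\conv F\text{ for some }F\in\VR(\varepsilon)\},
\end{align*}
with $\min\emptyset=\infty$. The boundary of an $n$-simplex containing $0$
winds, so $b\le d$. Below scale $d$ the whole complex maps to
$\R^n\setminus0$, so a winding cycle cannot bound. Thus the \emph{winding
window} $[b,d)$, when nonempty, lies inside a bar of degree $n-1$.

For $x\in S$ and $0<\rho<1$, write
$C(x,\rho)=\{y\in S:\ip xy\ge\sqrt{1-\rho^2}\}$ for the cap of base radius
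$\rho$. The following form of Jung's theorem gives the planar bound $\sqrt3$
when $n=2$.

\begin{lemma}[Jung on the sphere]\label{lem:jung}
Always $d\ge\sqrt{2+2/n}$. If $0<\varepsilon<\sqrt2$, every simplex of
$\VR(\varepsilon)$ has its vertices in some cap $C(x,\varepsilon/\sqrt2)$.
\end{lemma}

\begin{proof}
Let $F\in\VR(\varepsilon)$ and let $q$ be the point of $\conv F$ nearest $0$.
Write $q=\sum\lambda_iy_i$ with at most $n+1$ terms. Then
\[
  |q|^2=1-\tfrac12\sum_{i,j}\lambda_i\lambda_j|y_i-y_j|^2
  \ge1-\frac{\varepsilon^2}{2}\cdot\frac n{n+1},
\]
which gives the first claim. For the second, use $\ip yq\ge|q|^2$ for $y\in F$
and take $x=q/|q|$.
\end{proof}

\paragraph{Standard tools.}
We use the bound $\sigma\{y:\ip xy\ge t\}\le e^{-nt^2/2}$ for $t\ge0$, and
Jung's theorem that a Euclidean set of diameter $\varepsilon$ lies in a ball
of radius $\varepsilon/\sqrt2$. We also use three results.
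\begin{itemize}
\item \emph{\v{S}id\'ak's inequality} \citep{sidak1967}. The standard Gaussian
  measure of an intersection of origin-symmetric slabs is at least the product
  of their measures.
\item \emph{The net theorem} \citep{blumer1989}. For a class of VC dimension
  $v$, with probability at least $1-\delta$, a sample of $N$ independent
  points meets every member of measure at least $p$, provided
  $Np\ge C(v\log(2/p)+\log(2/\delta))$. Here $C$ is absolute. Intersections of
  at most $3n$ half-spaces, or balls, of $\R^n$ have $v=O(n^2\log n)$.
\item \emph{Vietoris--Begle} \citep[Theorem~6.9.15]{spanier1966}. If a
  continuous surjection of compact Hausdorff spaces has fibers with no reduced
  \v{C}ech cohomology in degrees at most $n$, it induces isomorphisms on
  \v{C}ech cohomology in those degrees.
\end{itemize}

\begin{remark}[the \v{C}ech sensor needs about $2n$ points]\label{rem:cech}
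Suppose $\conv X$ contains a ball $B(0,c)$ with $c>0$. Then the balls of
radius $\sqrt{1-c^2}$ about $X$ cover $\partial B(0,c)$ and miss $0$, so their
union encloses the center. If instead $X$ lies in a closed hemisphere, the
opposite ray avoids all balls of radius less than $1$ about $X$. By
\citet{wendel1962} the second case has probability
$2^{1-N}\sum_{k<n}\binom{N-1}{k}$, which drops from near $1$ to near $0$ at
$N\sim2n$. So covering is not necessary for an alpha complex to carry the
class of the shell.
\end{remark}

\section{Theory: small caps build a winding cycle}
\label{sec:caps}

This section bounds $b$ from above. The sample points in a cap of base radius
just under $\varepsilon/\sqrt2$ need not form a simplex of $\VR(\varepsilon)$.
But any $2n+2$ of them have a common neighbor, and that is enough for homology
up to degree $n$.

\begin{lemma}[slabs]\label{lem:slab}
Let $\theta$ be uniform on the unit sphere of $\R^k$, where
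$k\in\{n-1,n\}$. Take at most $2n+2$ vectors $u_i$ and at most
$\lceil\sqrt n\,\rceil$ vectors $w_j$, all of norm at most $1$. Then
\[
  P\big(|\ip\theta{u_i}|\le\alpha\text{ and }|\ip\theta{w_j}|\le2/\sqrt n
  \text{ for all }i,j\big)\ge e^{-\sqrt n/2}.
\]
\end{lemma}

\begin{proof}
Write $\theta=g/|g|$ with $g$ standard Gaussian, and put
$R=(1-n^{-1/5})\sqrt k$. Since $(R\alpha)^2=\log n-o(1)$, each event
$|\ip g{u_i}|\le R\alpha$ fails with probability $O(1/\sqrt{n\log n})$. Each
event $|\ip g{w_j}|\le2R/\sqrt n$ has probability at least $0.9$. By
\v{S}id\'ak's inequality they all hold with probability at least
$e^{-\sqrt n/5}$. Subtracting $P(|g|<R)\le e^{-cn^{3/5}}$ gives the claim.
\end{proof}

Let $\mathcal E$ be the event that $X$ meets every intersection of at most
$3n$ closed half-spaces whose $\sigma$-measure is at least $n^4/N$. By the net
theorem and~\eqref{eq:range}, $\mathcal E$ holds w.h.p. Define
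\begin{equation}\label{eq:b1}
  \rho_0=\big(e^{\sqrt n}/N\big)^{1/(n-1)}<1,\qquad
  b_1=\rho_0\sqrt{2+2\alpha}
     =\sqrt2\,N^{-1/(n-1)}\big(1+\tfrac\alpha2+O(n^{-1/2})\big).
\end{equation}
A cap has at least the area of its base, so
$\sigma(C(x,\rho))\ge\rho^{n-1}/\sqrt{2\pi n}$. Hence
\begin{equation}\label{eq:room}
  \sigma(C(x,\rho))\,e^{-\sqrt n/2}\ge4n^4/N
  \qquad\text{for }\rho_0\le\rho<1.
\end{equation}

\begin{lemma}[common neighbors]\label{lem:neighbor}
On $\mathcal E$, for every $x\in S$ and $\rho\in[\rho_0,1)$, any set of at
most $2n+2$ points of $C(x,\rho)$ lies within distance $\rho\sqrt{2+2\alpha}$
of a single point of $X\cap C(x,\rho)$.
\end{lemma}

\begin{proof}
Write the given points as $y_i=t_ix+s_iu_i$ and a uniform point of the cap as
$z=tx+s\theta$, where $u_i$ and $\theta$ are unit vectors in $x^\perp$. Here
$t,t_i\ge\sqrt{1-\rho^2}$ and $0\le s,s_i\le\rho$, and $\theta$ is uniform and
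independent of $t$. If $|\ip\theta{u_i}|\le\alpha$, then
$\ip z{y_i}\ge1-\rho^2-\rho^2\alpha$, that is,
$|z-y_i|^2\le\rho^2(2+2\alpha)$. The points of the cap that satisfy these
distance bounds are cut out by at most $2n+3$ half-spaces. By
Lemma~\ref{lem:slab} and~\eqref{eq:room} they have measure at least $n^4/N$.
\end{proof}

The next lemma is due to \citet{meshulam2001}. We include its short proof.

\begin{lemma}[Meshulam]\label{lem:meshulam}
Let $G$ be a nonempty finite graph in which every set of at most $2j+2$
vertices lies in the closed neighborhood of some vertex. Then its clique
complex has no reduced homology in degrees at most $j$.
\end{lemma}

\begin{proof}
Induct on $j\ge-1$, and then on the number of missing edges. The case $j=-1$
and the case of a complete graph are immediate. Let $u,v$ be nonadjacent, and
let $L$ be the graph on their common neighbors. A vertex whose closed
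neighborhood contains $u$ and $v$ belongs to $L$. So $L$ is nonempty and
satisfies the hypothesis for $j-1$. Adding the edge $uv$ attaches a
contractible complex along the suspension of the clique complex of $L$. By
Mayer--Vietoris, this is injective on reduced homology in degrees at most $j$.
\end{proof}

Let $K(\rho,\varepsilon)\subset\VR(\varepsilon)$ consist of the simplices
whose vertices lie in some cap $C(x,\rho)$.

\begin{proposition}[the cap complex has the homology of the sphere]
\label{prop:caps}
On $\mathcal E$, for all $\rho\in[\rho_0,1)$ and
$\varepsilon\ge\rho\sqrt{2+2\alpha}$, the linear map
$\ell:|K(\rho,\varepsilon)|\to\R^n\setminus0$ induces isomorphisms on $H_i$
for $i\le n$. In particular $b\le b_1$.
\end{proposition}

\begin{proof}
For a simplex $F$ of $K=K(\rho,\varepsilon)$, let
$A_F=\bigcap_{y\in F}C(y,\rho)$. This is the set of centers of the caps that
contain $F$. Consider the compact set
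\[
  Z=\bigcup_{F\in K}A_F\times|F|\ \subset\ S\times|K|.
\]
Its fiber over a point in the relative interior of $|F|$ is $A_F$. That set is
nonempty, geodesically convex and contained in an open hemisphere, so it is
contractible. The fiber over $x\in S$ is the Rips complex of
$X\cap C(x,\rho)$ at scale $\varepsilon$. By Lemmas~\ref{lem:neighbor}
and~\ref{lem:meshulam} it is nonempty and has no reduced homology in degrees
at most $n$. By Vietoris--Begle, both projections of $Z$ induce isomorphisms
on cohomology in those degrees.

For $(x,p)\in Z$ we have $\ip x{\ell(p)}>0$. The maps $(x,p)\mapsto x$ and
$(x,p)\mapsto\ell(p)$ are therefore homotopic in $\R^n\setminus0$. It follows
that $\ell$ induces isomorphisms on cohomology, and by duality on homology, in
degrees at most $n$.
\end{proof}

\section{No cycle is born earlier: a volume law}
\label{sec:volume}

Section~\ref{sec:caps} used only simplices that fit in a small cap. A matching
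lower bound must account for simplices of every shape, so we measure them all
at once. Put $m=\lfloor n/\log n\rfloor$ and $x_0=0$, and let
\[
  \mathcal K=\{(x_1,\dots,x_m)\in(\R^n)^m:\ |x_i-x_j|\le1
  \text{ for }0\le i<j\le m\}.
\]

\begin{proposition}[volume of configurations of diameter one]\label{prop:volume}
\[
  (\vol\mathcal K)^{1/m}
  =\omega_n\,2^{-n/2}\exp\!\big(-(\tfrac12+o(1))\sqrt{n\log n}\big).
\]
\end{proposition}

\begin{proof}
For the lower bound, choose $m+1$ points in turn, uniformly in a ball of
radius $(2+2\alpha)^{-1/2}$, whose volume we call $v$. By
Lemma~\ref{lem:slab}, each is within distance $1$ of all earlier points with
conditional probability at least $e^{-\sqrt n/2}$. Hence
$\vol\mathcal K\ge(ve^{-\sqrt n/2})^m$, as required.

For the upper bound, take a uniform element of $\mathcal K$, put
$D_{ij}=|x_i-x_j|^2$, and fix $\eta\in(0,1)$. We show that a typical $D_{ij}$
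stays about $\alpha$ below its limit $1$, and then convert this slack into
volume.

\emph{Step 1: few edges are nearly tight.}
Relabeling the $m+1$ points, and translating the new $x_0$ to the origin,
preserves both volume and $\mathcal K$. So all pairs play the same role. By
scaling, $P(\max D_{ij}\le1-\delta)=(1-\delta)^{mn/2}$. The maximum is almost
surely attained by a single pair, so
\begin{equation}\label{eq:scaling}
  P\big(D_{12}=\max D_{ij}>1-\delta\big)
  =\frac{1-(1-\delta)^{mn/2}}{\binom{m+1}{2}}
  \le\frac{n\delta}{m+1}\le\delta\log n.
\end{equation}

\emph{Step 2: one edge can be moved alone.}
Let $H$ be the span of $x_3,\dots,x_m$. Almost surely it has codimension
$k=n-m+2$. For $i=1,2$ write $x_i=y_i+h_i\theta_i$, with $y_i\in H$,
$0<h_i\le1$, and $\theta_i$ a unit vector in $H^\perp$. Let $\mathcal F$ be
generated by $x_3,\dots,x_m,y_1,y_2,h_1,h_2$. Every distance except $D_{12}$
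is $\mathcal F$-measurable, and
\[
  D_{12}=\mu+2h_1h_2T,\qquad
  \mu=|y_1-y_2|^2+h_1^2+h_2^2,\qquad T=-\ip{\theta_1}{\theta_2}.
\]
Given $\mathcal F$, the vectors $\theta_1,\theta_2$ are independent uniform
vectors conditioned only on $D_{12}\le1$. So $T$ follows the density
$f(t)=c_k(1-t^2)^{(k-3)/2}$, where $c_k\sim\sqrt{k/2\pi}$, conditioned on
\[
  T\le a:=\frac{1-\mu}{2h_1h_2}.
\]
Almost surely $a>-1$. For $|t|<1$ put $\psi(t)=f(t)/\int_{-1}^tf$.

The other distances are almost surely less than $1$. So on $\{a<1\}$, the
conditional probability of the event in~\eqref{eq:scaling}, divided by
$\delta$, tends to $\psi(a)/(2h_1h_2)$ as $\delta\to0$. Fatou's lemma and
$h_i\le1$ give
\[
  E[\psi(a);\,a<1]\le2\log n.
\]
Since $f$ is log-concave, $\psi$ is nonincreasing. Also
\[
  \psi((1-\eta)\alpha)\ge f((1-\eta)\alpha)
  \ge c\sqrt n\;n^{-(1-\eta)^2/2}\ge c\,n^{\eta/2}.
\]
By Markov's inequality, $a>(1-\eta)\alpha$ w.h.p.

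\emph{Step 3: the heights are large.}
Given all the other points, $x_1$ is uniform on
$W=\bigcap_{j\ne1}B(x_j,1)$. By Jung's theorem those points lie in a ball
$B(o,1/\sqrt2)$. Let $z$ be uniform in $B(o,\sqrt{1/2-2\alpha})$. With
probability at least $1-2m/n^2$, the angle between $z-o$ and each nonzero
$x_j-o$ has cosine at most $2\alpha$ in absolute value. In that case $z\in W$.
Thus
\[
  \vol W\ge\omega_n2^{-n/2}e^{-o(n)}.
\]
Since $W\subset B(0,1)$, the part of $W$ where $h_1^2\le(1-\eta)/2$ has volume
at most
\[
  \omega_{m-2}\,\omega_k\Big(\frac{1-\eta}2\Big)^{k/2}
  =\omega_n2^{-n/2}(1-\eta)^{n/2}e^{o(n)},
\]
where we used $m=o(n)$. The same holds for $h_2$. So $2h_1h_2>1-\eta$ w.h.p.

\emph{Step 4: slack costs volume.}
Truncating a symmetric law from above leaves it with nonpositive mean, so
$E[1-D_{12}\mid\mathcal F]\ge2h_1h_2a$. This conditional mean is also
nonnegative. Since $\eta$ was arbitrary, Steps 2 and 3 give
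\begin{equation}\label{eq:slack}
  \bar D:=E D_{12}\le1-(1-o(1))\alpha.
\end{equation}
In each of the $n$ coordinates, the quadratic form $Q=\sum_{i<j}D_{ij}$ has
matrix $(m+1)I-\mathbf 1\mathbf 1^{\top}$, of determinant $(m+1)^{m-1}$. For
$\lambda>0$, Jensen's inequality gives
\[
  e^{-\lambda EQ}\vol\mathcal K\le\int_{\R^{mn}}e^{-\lambda Q}
  =(\pi/\lambda)^{mn/2}(m+1)^{-n(m-1)/2}.
\]
Use $EQ=\binom{m+1}2\bar D$ and take $\lambda=n/((m+1)\bar D)$. Then
\[
  (\vol\mathcal K)^{1/m}\le(\pi e/n)^{n/2}\,\bar D^{\,n/2}\,(m+1)^{n/(2m)}.
\]
The first factor is $O(\sqrt n)\,\omega_n2^{-n/2}$ by Stirling's formula. The
last is $e^{O(\log^2n)}$. Now apply~\eqref{eq:slack}.
\end{proof}

\begin{corollary}[no large simplex]\label{cor:empty}
Fix $\eta\in(0,\frac12)$ and let
$\varepsilon=\sqrt2\,N^{-1/(n-1)}(1+(\frac12-\eta)\alpha)$. Then w.h.p.\
$\VR(\varepsilon)$ has no simplex of dimension $m$. In particular
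$b>\varepsilon$.
\end{corollary}

\begin{proof}
By~\eqref{eq:range}, $\varepsilon\le2$. Give $m+1$ uniform points of $S$
independent radii, so that they become uniform in the layer
$1-\varepsilon/n\le|x|\le1$. The layer has volume at least
$\omega_n(1-e^{-\varepsilon})\ge\omega_n\varepsilon/3$. A diameter of at most
$\varepsilon$ becomes at most $\varepsilon(1+2/n)$. Conditioning on the first
point, the probability that the original points form a simplex is at most
\[
  \frac{(\varepsilon(1+2/n))^{mn}\vol\mathcal K}{(\omega_n\varepsilon/3)^m}
  \le\Big[(\varepsilon/\sqrt2)^{n-1}e^{-(1/2-o(1))n\alpha}\Big]^m
  \le\Big[N^{-1}e^{-(\eta-o(1))n\alpha}\Big]^m.
\]
The expected number of $m$-simplices is therefore at most
$Ne^{-(\eta-o(1))mn\alpha}$. This tends to $0$, because
$\log N\le n\log n=o(mn\alpha)$.
\end{proof}

\section{The winding window opens at a sharp threshold}
\label{sec:window}

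A sparse sample could conceivably keep a winding class far beyond $\sqrt2$,
simply by containing no simplex around the center. We rule this out by
building such a simplex from two unequal groups: up to $n$ points on one side
of the center, and about $\sqrt n$ on the other.

\begin{proposition}[the center is covered promptly]\label{prop:death}
Put $\kappa=2\sqrt\alpha\,n^{-1/4}+2/\sqrt n$, so that $\kappa=o(\alpha)$. On
$\mathcal E$ we have $d\le\max(b_1,\sqrt{2+2\kappa})$.
\end{proposition}

\begin{proof}
\emph{The small group.}
Let $k=\lceil\sqrt n\,\rceil$. Choose $y_1,\dots,y_k\in X$ in turn so that
\[
  \ip{y_j}{y_i}\ge-2/\sqrt n\quad(i<j),\qquad
  \ip{y_j}{y_1+\dots+y_{j-1}}\le0.
\]
By Lemma~\ref{lem:slab} and antipodal symmetry, each admissible region has
measure at least $\frac12e^{-\sqrt n/2}\ge n^4/N$, so it meets $X$. We get
$|y_1+\dots+y_k|^2\le k$. The point $q$ of $\conv\{y_j\}$ nearest $0$
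therefore has $|q|\le n^{-1/4}$. If $q=0$ we are done. Otherwise put
$x=-q/|q|$, and let $B$ be the set of those $y_j$ with $\ip{y_j}x=-|q|$. These
are the points on the supporting hyperplane at $q$, so $q\in\conv B$.

\emph{Candidates for the large group.}
Put $\varepsilon=\max(b_1,\sqrt2)$ and $\rho=\varepsilon/\sqrt{2+2\alpha}$.
Then $\rho_0\le\rho<1$ and $\rho^2\ge1/(1+\alpha)$. Let
\[
  Y=\{z\in X\cap C(x,\rho):\ip zy\ge-\kappa\text{ for all }y\in B\}.
\]
We claim that for any set of at most $n$ points of $Y$ and any
$v\in x^\perp$, some $z\in Y$ is within $\varepsilon$ of all these points and
has $\ip zv\le0$.

Write a uniform point of the cap as $z=tx+s\theta$, as in
Lemma~\ref{lem:neighbor}. The cap has measure at least
$e^{-n\alpha/2}/\sqrt{2\pi n}$, and the region $t>2\sqrt\alpha$ has measure at
most $e^{-2n\alpha}$. So $t\le2\sqrt\alpha$ with probability at least
$\frac12$. Impose the slabs of Lemma~\ref{lem:slab} on $\theta$. Take the
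$u_i$ from the given points, as in Lemma~\ref{lem:neighbor}, and let the $w_j$
be the projections of $B$ to $x^\perp$. Then $z$ is within $\varepsilon$ of
the given points, and $\ip zy\ge-t|q|-2/\sqrt n\ge-\kappa$ for $y\in B$. By
the symmetry $\theta\mapsto-\theta$, the condition $\ip zv\le0$ loses at most
another half of the measure. The requirements of the claim are given by fewer
than $3n$ half-spaces, so~\eqref{eq:room} and $\mathcal E$ prove it. In
particular $Y$ is nonempty.

\emph{The large group.}
Among nonempty sets $F\subset Y$ of diameter at most $\varepsilon$, choose one
for which the projection of $\conv F$ to $x^\perp$ comes closest to $0$. Let
$v$ be the closest point. By Carath\'eodory's theorem we may assume
$|F|\le n$. Suppose $v\ne0$, and add to $F$ the point $z$ given by the claim.
The segment from $v$ to the projection of $z$ then has points closer to $0$
than $v$, a contradiction. So $v=0$.

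Thus $\conv F$ contains a positive multiple of $x$, and $\conv B$ contains a
negative one. The set $F\cup B$ has $0$ in its convex hull and has diameter at
most $\max(\varepsilon,\sqrt{2+2\kappa})$.
\end{proof}

\begin{theorem}[the winding window]\label{thm:window}
Under~\eqref{eq:range}, w.h.p.
\[
  b=\sqrt2\,N^{-1/(n-1)}\Big(1+\big(\tfrac12+o(1)\big)\alpha\Big),
  \qquad
  d=\max(b,\sqrt2)\,\big(1+o(\alpha)\big).
\]
Consequently
\[
  \log\frac db=\max\Big(\frac{\log N}{n-1}-\frac\alpha2,\ 0\Big)+o(\alpha).
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:caps}, equation~\eqref{eq:b1} and
Corollary~\ref{cor:empty} give $b=b_1(1-o(\alpha))$. We have
$d\ge\max(b,\sqrt2)$ by Lemma~\ref{lem:jung} and $b\le d$.
Proposition~\ref{prop:death} gives the matching upper bound.
\end{proof}

\begin{corollary}[the threshold]\label{cor:threshold}
Fix $\eta\in(0,\frac12)$, and drop the restriction~\eqref{eq:range}. The
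probability that the Rips filtration has a winding cycle below the Jung scale
$\sqrt{2+2/n}$ tends to
\[
  0\quad\text{if }\log N\le(\tfrac12-\eta)\sqrt{n\log n},
  \qquad
  1\quad\text{if }\log N\ge(\tfrac12+\eta)\sqrt{n\log n}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:window} at the two extreme values of $N$. Adding points
can only decrease $b$.
\end{proof}

\section{Every competing bar is short}
\label{sec:barcode}

A barcode does not record winding numbers. To be useful, the winding bar must
be recognizable from its length.

\begin{theorem}[recovery]\label{thm:barcode}
Under~\eqref{eq:range}, the following hold w.h.p.
\begin{enumerate}
\item[(i)] Apart from at most one bar, which contains the winding window,
  every bar of degree $n-1$ has
  $\log(\mathrm{death}/\mathrm{birth})\le(1+o(1))\alpha$.
\item[(ii)] Whenever $\varepsilon\ge b_1$ and
  $\varepsilon'=\varepsilon\sqrt{1+\alpha}\le\sqrt2$, the image of
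  $H_i(\VR(\varepsilon))\to H_i(\VR(\varepsilon'))$ is isomorphic to $H_i(S)$
  for every $i\le n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Work on $\mathcal E$. For (ii), Lemma~\ref{lem:jung} gives
\[
  K(\rho_0,b_1)\subset\VR(\varepsilon)
  \subset K(\varepsilon/\sqrt2,\varepsilon')
  \subset\VR(\varepsilon')\longrightarrow\R^n\setminus0.
\]
By Proposition~\ref{prop:caps} the whole composite is an isomorphism on $H_i$,
and the third term has the same $H_i$ as $S$. These two facts bound the rank
in (ii) from below and from above.

For (i), Corollary~\ref{cor:empty} shows that every bar of degree $n-1$ is
born after $b_1(1-o(\alpha))$. By Lemma~\ref{lem:slab} and $\mathcal E$, any
$2n+2$ points of $X$ lie within $\sqrt{2+2\alpha}$ of one point of $X$. So by
Lemma~\ref{lem:meshulam} every such bar has died by $\sqrt{2+2\alpha}$.

Suppose a bar contains $[\varepsilon,\varepsilon(1+\alpha)]$ for some
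$\varepsilon\ge b_1$. Then $\varepsilon'=\varepsilon\sqrt{1+\alpha}<\sqrt2$,
so $[\varepsilon,\varepsilon']\subset[b,d)$. By (ii) exactly one bar contains
$[\varepsilon,\varepsilon']$, and it is the one that contains the window.
Every other bar dies by $\max(\mathrm{birth},b_1)(1+\alpha)$.
\end{proof}

For fixed $\eta>0$, a pair of scales as in (ii) exists once
$\log N\ge(1+\eta)\sqrt{n\log n}$. By Theorem~\ref{thm:window}, the winding
bar is the longest in its degree, on a logarithmic scale, once
$\log N\ge(\frac32+\eta)\sqrt{n\log n}$. It is longer than all the others by a
diverging factor when $\log N\gg\sqrt{n\log n}$.

\begin{remark}[a dominant bar does not show that the shell is closed]
\label{rem:channel}
Cut a round channel of fixed angular diameter $\gamma<\pi$ in $S$, which makes
it contractible. Samples from the open and closed shells can be coupled to
agree except with probability $Ne^{-n\cos^2(\gamma/2)/2}$. Throughout the
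range $\sqrt{n\log n}\ll\log N\ll n$, the open shell therefore yields the same
dominant bar as the closed one.
\end{remark}

\section{The constant does not depend on roundness}
\label{sec:manifold}

Both bounds on the birth scale are local, so they carry over to any manifold
at scales where curvature is negligible.

\begin{theorem}[manifolds]\label{thm:manifold}
Let $M$ be a closed Riemannian $n$-manifold with sectional curvatures in
$[-1,1]$ and injectivity radius at least $1$. Let $0<\varepsilon\le n^{-1/4}$,
put
\[
  \Lambda=\frac{\vol M}{\omega_n(\varepsilon/\sqrt2)^n},
\]
and assume $\log\Lambda\le n^{4/3}$ in place of~\eqref{eq:range}. Form Rips
complexes, in the geodesic metric, on $N$ independent uniform points of $M$.
Fix $\eta>0$.
\begin{enumerate}
\item[(i)] If $N\le\Lambda e^{(1/2-\eta)\sqrt{n\log n}}$, then w.h.p.\
  $\VR(\varepsilon)$ has no $n$-simplex, and so carries no fundamental class.
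\item[(ii)] If $N\ge\Lambda e^{(1/2+\eta)\sqrt{n\log n}}$, then w.h.p.\ the
  image of $H_i(\VR(\varepsilon))\to H_i(\VR((1+\alpha)\varepsilon))$ is
  isomorphic to $H_i(M)$ for every $i\le n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Balls of radius at most $10\varepsilon$ are strongly convex. By Rauch's
comparison theorem, normal coordinates on them are $L$-bi-Lipschitz with
$L=1+O(n^{-1/2})$. They distort volume by a factor of at most
$L^n=e^{O(\sqrt n)}$.

For (i), use normal coordinates at the first vertex of a simplex. By
Proposition~\ref{prop:volume}, the expected number of $m$-simplices is at most
\[
  N\big[(N/\Lambda)\,e^{-(1/2-o(1))n\alpha}\big]^m.
\]
This tends to $0$, because $\log N=o(mn\alpha)$.

For (ii), put $\lambda=L^2\sqrt{2+2\alpha}$ and $\rho_1=\varepsilon/\lambda$.
Take charts centered at the points of a maximal $\varepsilon$-separated set.
By volume comparison there are at most $2^n\Lambda$ of them. Let
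$\rho\in[\rho_1,\varepsilon]$, and let at most $2n+2$ points $y_i$ lie in the
closed ball $B_M(x,\rho)$. In a chart centered within $\varepsilon$ of $x$,
consider the set
\[
  \{z:\ |z-x|\le\rho/L,\ \ |z-y_i|\le L\rho\sqrt{2+2\alpha}\text{ for all }i\}.
\]
Its points lie in $B_M(x,\rho)$ and within geodesic distance $\lambda\rho$ of
each $y_i$. We have $|y_i-x|\le L\rho$. So Lemma~\ref{lem:slab}, applied to
the direction of $z-x$, shows that the set has probability at least
\[
  p=\Lambda^{-1}e^{-n\alpha/2-O(\sqrt n)}.
\]
Now $Np\ge e^{\eta n\alpha/2}$ exceeds every power of $n$. By the net theorem
and a union bound over the charts, w.h.p.\ the sample meets all these sets.
This is the analogue of Lemma~\ref{lem:neighbor}.

Let $K_\rho$ consist of the simplices of $\VR(\lambda\rho)$ that lie in a
closed ball of radius $\rho$. Nonempty intersections of such balls are
contractible. The two projections in the proof of
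Proposition~\ref{prop:caps} therefore give $H_i(K_\rho)\cong H_i(M)$ for
$i\le n$. The spaces $Z$ increase with $\rho$, compatibly with both
projections. So inclusions between these complexes induce isomorphisms on
$H_i$.

Put $\rho_2=L^2\varepsilon/\sqrt2$ and $\rho_3=(1+\alpha)\rho_2\le\varepsilon$.
Jung's theorem in a chart, together with
$\lambda\rho_2\le(1+\alpha)\varepsilon$, gives
\[
  K_{\rho_1}\subset\VR(\varepsilon)\subset K_{\rho_2}
  \subset\VR((1+\alpha)\varepsilon)\subset K_{\rho_3}.
\]
The rank argument of Theorem~\ref{thm:barcode}(ii) finishes the proof.
\end{proof}

\section{Related work}

\paragraph{Topological sensors.}
The shell instrument and the planar winding bar come from
\citet{aguilar2026}, who suggests that covering estimates predict what a
repair loop can recover. For independent uniform contacts, our results
separate two tasks. Producing the class of the shell needs far fewer points
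than covering it. Detecting a channel still needs exponentially many, which is
consistent with the minimax bounds of \citet{balakrishnan2012}.

\paragraph{Rips complexes of samples.}
The reconstruction theorems of \citet{latschev2001}, \citet{chazal2008} and
\citet{attali2013} assume a sample that is dense at the working scale. On
$S^{n-1}$ this requires exponentially many points. Our two-scale rank argument
follows \citet{chazal2008}. The use of Jung's theorem to compare Rips and
\v{C}ech complexes follows \citet{desilva2007}; that comparison loses a factor
close to $\sqrt2$ in scale, where the cap complex loses $\sqrt{1+\alpha}$. The
space $Z$ is the usual device behind nerve theorems and the theorem of
\citet{dowker1952}. Random Rips complexes in fixed dimension are studied by
\citet{kahle2011} and, on the circle, by \citet{adamaszek2017}.
\citet{adams2024} apply Meshulam's criterion to the full sphere at large
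scales. Here it is applied to a sparse sample, one cap at a time.

\paragraph{Cliques in high dimension.}
\citet{devroye2011} study clique numbers of spherical random geometric graphs.
The lower bound of the form $\exp(c\log^2N/n)$ in \citet{ariascastro2015}
already yields a clique of size $n$ when $\log N$ is of order
$\sqrt{n\log n}$. \citet{deka2025} estimate the probability that such a graph
is complete, and their lower bound biases all points along one axis, as our
caps do. Proposition~\ref{prop:volume} is an estimate of the same kind. To our
knowledge its sharp constant is new, as is the fact that a whole winding cycle
appears at the same threshold as the first clique of size $n$. The
slack~\eqref{eq:slack} is a form of entropic repulsion
\citep{bolthausen1995}. The descent step in Proposition~\ref{prop:death} is
adapted from \citet{barany1982}.

\section{Scope and limitations}

\paragraph{The evidence is idealized.}
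We assume independent uniform contacts and discard their radial thickness. The
error terms decay slowly, so the theorems give no numerical prediction for the
dimensions $n\le6$ tested by \citet{aguilar2026}.

\paragraph{Not every constant is claimed to be sharp.}
The constant $\frac12$ is sharp in Theorems~\ref{thm:window}
and~\ref{thm:manifold}. The constants $1$ and $\frac32$ that follow
Theorem~\ref{thm:barcode} are only shown to be sufficient. The bar containing
the winding window may outlive $d$, by a factor of at most $\sqrt{1+\alpha}$.
We make no claim about the homotopy type of the Rips complex at a single
scale.

\section{Conclusion}

Three sample sizes govern the evidence for a high-dimensional shell. About
$2n$ contacts surround its center. At $\exp((\frac12+o(1))\sqrt{n\log n})$
contacts the Rips filtration acquires a winding bar. Exponentially many are
needed before any sensor can tell whether the shell has a channel of fixed
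width less than $\pi$. Well above the second size and below the third, the
barcode shows a single dominant bar in degree $n-1$ whether or not the shell
is closed.

\end{document}
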